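# SQUARE-ROOT BOUNDS FOR THE TIGHTEST FORMULATION OF A RANDOM KNAPSACK CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Resumen**

Se considera una restricción de tipo mochila con $n$ coeficientes independientes y uniformes en $\{1,\dots,M\}$. Para cada $\varepsilon>0$ fijo, con alta probabilidad, la envoltura convexa de sus soluciones 0-1 admite una formulación lineal extendida con a lo sumo $2^{\varepsilon n}\min\{M^{1/2},2^{n/3}\}$ desigualdades. Si el cociente entre el término independiente y la suma de los coeficientes se mantiene alejado de 0 y de 1, puede sustituirse $2^{n/3}$ por la raíz cúbica del número de cubrimientos maximales. En ese caso, si $n\le M\le 2^{\delta n}$ con $\delta$ suficientemente pequeño, toda formulación, incluso semidefinida, tiene tamaño al menos $M^{1/2-\varepsilon}$.

**Palabras clave:** Cubrimientos maximales, formulaciones extendidas, restricciones de tipo mochila aleatorias

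**Abstract**

We study a 0-1 knapsack constraint whose $n$ coefficients are independent and uniform in $\{1,\dots,M\}$. The classical extended formulations of its convex hull have sizes $M$ and $2^{n/2}$, up to factors polynomial in $n$. We prove that, for every fixed $\varepsilon>0$, with high probability $2^{\varepsilon n}\min\{M^{1/2},2^{n/3}\}$ inequalities suffice for every right-hand side. Two further results hold with high probability when the ratio of the right-hand side to the sum of the coefficients is bounded away from 0 and 1. First, $2^{n/3}$ can be replaced by the cube root of the number of maximal covers. Second, the exponent $1/2$ is best possible: if $n\le M\le 2^{\delta n}$ and $\delta>0$ is small enough, even semidefinite formulations have size at least $M^{1/2-\varepsilon}$.

**Keywords:** Maximal covers, extended formulations, random knapsack constraints, semidefinite formulations

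**Mathematics Subject Classification:** 90C10, 90C05, 90C22

## 1 Introduction

Let $a_1,\dots,a_n\in\{1,\dots,M\}$ have sum $A$, and let $b\in\{0,\dots,A\}$. The tightest convex formulation of the 0-1 knapsack constraint

$$\sum_{j=1}^n a_jx_j\le b \tag{1}$$

is the polytope $P_b=\operatorname{conv}\{x\in\{0,1\}^n\mid a\cdot x\le b\}$.

A usual way of approaching $P_b$ is to append the inequalities induced by the maximal covers. Muñoz [15] enumerates them for randomly generated constraints, and finds more than $5\cdot10^9$ for one constraint with 40 variables. In general, even the complete list does not describe $P_b$. This raises the question of how many inequalities are needed to tighten a random constraint completely, if auxiliary variables are allowed.

Dynamic programming gives a formulation of size $O(n^2M)$, see [14]. Merging equivalent states gives size $2^{n/2}$ up to a polynomial factor, see [10]; this is also the running time of the meet-in-the-middle method [9]. For specially constructed constraints, Pokutta and Van Vyve [18] proved a lower bound $2^{\Omega(\sqrt n)}$. Pelleriti and Pokutta [17] have raised it to $2^{\Omega(n)}$, for semidefinite formulations as well. These results do not determine the exponent for random constraints.

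From now on the $a_j$ are independent and uniform in $\{1,\dots,M\}$. *With high probability* means with probability tending to 1 as $n\to\infty$, uniformly over the stated range of $M$. For fixed $\varepsilon,\rho>0$, we show that the following statements hold with high probability.

1. For every $b$, the polytope $P_b$ has a linear formulation of size at most $2^{\varepsilon n}\min\{M^{1/2},2^{n/3}\}$ (Theorem 1).
2. For every $b\in[\rho A,(1-\rho)A]$, it has one of size at most $2^{\varepsilon n}N_b^{1/3}$, where $N_b$ is the number of maximal covers (Theorem 2).
3. If $n\le M\le2^{\delta n}$, where $\delta=\delta(\varepsilon,\rho)>0$, then for every $b\in[\rho A,(1-\rho)A]$ all linear and semidefinite formulations have size at least $M^{1/2-\varepsilon}$ (Theorem 3).

So, for $M=2^{\alpha n}$ and these right-hand sides, the optimal exponent of $M$ tends to $1/2$ as the constant $\alpha$ tends to 0. The upper bounds improve on dynamic programming only when $M$ is exponential in $n$. They concern the size of the formulations, and not the time needed to write them down.

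Section 2 collects the known results that we use. Section 3 studies the subset sums of random coefficients. Section 4 constructs the formulations, and Section 5 proves the lower bound. Section 6 contains some conclusions.

## 2 Formulations and covers. Basic concepts and results

In this section we fix the terminology and recall some facts. Logarithms are in base 2. We identify subsets of $\{1,\dots,n\}$ with 0-1 vectors, and write $v(D)=\sum_{j\in D}v_j$. Throughout, $n$ is large in terms of all fixed constants.

**Definition 1.** *A* **linear formulation** *of size $r$ of a polytope $P$ is a system of $r$ linear inequalities and any number of equations whose solution set projects onto $P$. A* **semidefinite formulation** *of size $r$ has, in place of the inequalities, a linear matrix inequality of order $r$. The least sizes are denoted by $\operatorname{xc}(P)$ and $\operatorname{sxc}(P)$.*

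Clearly $\operatorname{sxc}(P)\le\operatorname{xc}(P)$. The four claims below come from [19], [2], [14] and [8], respectively.

**Proposition 1.**

*(1) Let $Y\subseteq\mathbb R^n$ be finite and let $\psi_1,\dots,\psi_r$ be nonnegative functions on $Y$. Suppose that every affine function that is nonnegative on $Y$ agrees on $Y$ with a nonnegative combination of the $\psi_i$. Then $\operatorname{xc}(\operatorname{conv}Y)\le r$.*

*(2) For polytopes $P_i$ we have $\operatorname{xc}(\operatorname{conv}\bigcup_iP_i)\le\sum_i(\operatorname{xc}(P_i)+1)$.*

*(3) A knapsack polytope with coefficients in $\{1,\dots,L\}$ has $\operatorname{xc}=O(n^2L)$.*

*(4) Given a face of $P$, there are positive semidefinite matrices $F_f$ and $B_y$ of order at most $\operatorname{sxc}(P)+1$ such that $f(y)=\operatorname{tr}(F_fB_y)$. Here $y$ ranges over the vertices of the face, and $f$ over the affine functions that are nonnegative on it.*

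**Definition 2.** *Let $\max_ja_j\le b<A$, and order the indices by nondecreasing coefficient. A set $C$ is a* **minimal cover** *if $a(C)>b$ and every proper subset of $C$ satisfies (1). Its* **extension** *$E(C)$ consists of $C$ and all later indices. The* **maximal covers** *are the supports of the non-dominated inequalities among the valid cover inequalities of [15], whose coefficients lie in $\{0,\pm1\}$. Their number is $N_b$.*

By Theorems 1 and 2 of [15], $E(C)$ is a maximal cover if and only if it contains all indices, or exchanging the last index of $C$ for the last index outside $E(C)$ gives a set satisfying (1). In that case $E(C)$ determines $C$. The next statement follows at once.

**Proposition 2.** *Let $\max_ja_j\le b<A$. If all coefficients, and the distances between any two of them, are at least $g$, then $N_b\ge|\{C\mid b<a(C)\le b+g\}|$.*

Let $h$ be the binary entropy function, and let $H(p)=\sum_jh(p_j)$ for $p\in[0,1]^n$. For a non-empty $W\subseteq\{0,1\}^n$, let $H(W)$ be the value of $H$ at the mean of $W$. Recall that $H$ is concave and that $H(W)\ge\log|W|$. Also, $|H(p)-H(p')|\le n\,h(\|p-p'\|_1/n)$.

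**Lemma 1.** *Let $v\in\mathbb R^n$, and let $y$ have independent 0-1 coordinates with mean $p$. Call $y$* **typical** *if*

$$|-\log\Pr(y)-H(p)|\le n^{2/3}\quad\text{and}\quad|v\cdot y-v\cdot p|\le n^{2/3}\|v\|_\infty.$$

*Then $y$ is typical with probability $1-o(1)$. A set of typical vectors whose probability exceeds a positive constant has at least $2^{H(p)-2n^{2/3}}$ elements. Every non-empty set $W$ of typical vectors has $H(W)\le H(p)+n^{2/3}$.*

Proof. The first claim is Chebyshev's inequality, and the second follows from the definition. By Gibbs' inequality in each coordinate, $H(W)$ is at most the average of $-\log\Pr(y)$ over $W$. ■

## 3 Subset sums of random coefficients

In this section we show that a cheap family of approximate solutions of a random equation, if it has high entropy, forces a cheaper exact solution. Entropy plays a similar role for independent random points in [5], and the Fourier analysis is of the kind used for dense subset sums in [6].

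Since we shall round the coefficients, we allow slightly non-uniform distributions.

**Definition 3.** *Independent random variables $w_1,\dots,w_n\in\{1,\dots,L\}$, with $L\le2^n$, are* **$L$-regular** *if each of them takes each value with probability at most $2/L$.*

**Lemma 2.** *Fix $\varepsilon>0$. Let $w$ be $L$-regular and let $Q\le L$ be a positive integer. With probability at least $1-2^{-n}$, every $W\subseteq\{0,1\}^n$ with $|W|\ge2^{\varepsilon n}$ on which $w\cdot y$ is constant modulo $Q$ satisfies*

$$H(W)\ge\log|W|+\log Q-\varepsilon n.$$

Proof. We may assume $\log Q\ge\varepsilon n$. Let $s$ be a large constant. Call $(y^1,\dots,y^s)$ *bad* if these vectors are affinely independent, the numbers $w\cdot y^i$ are congruent modulo $Q$, and $H(\frac1s\sum_iy^i)\le\log Q-\varepsilon n/4$.

At most $(s+1)^nQ^s2^{-s\varepsilon n/4}$ tuples satisfy the last condition. For an affinely independent tuple, the differences $y^i-y^1$ have a nonsingular square submatrix of order $s-1$, with determinant at most $s!$ in absolute value. Condition on the coefficients outside its columns. The congruences then have at most $s!$ solutions modulo $Q$, each of probability at most $(4/Q)^{s-1}$. Since $Q\le2^n$, the expected number of bad tuples is at most $2^{-n}$ if $s$ is large. Suppose that there is none.

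Let $W'\subseteq W$ have at least $2^{\varepsilon n/4}$ elements. An affine subspace of dimension $i$ contains at most $2^i$ vertices of the cube. Hence $s$ independent uniform elements of $W'$ are affinely dependent with probability at most $s2^s/|W'|$. Concavity gives $H(W')\ge\log Q-\varepsilon n/4-1$.

Put $\Phi(W')=H(W')-\log|W'|\ge0$ for every non-empty $W'$. If a set is split according to one coordinate, concavity shows that its value of $\Phi$ is at least the average of the values of the two parts, weighted by their sizes. Split $W$ on non-constant coordinates until all parts have fewer than $2^{\varepsilon n/2}$ elements.

Each element undergoes at most $n$ splits. So the parts with fewer than $2^{\varepsilon n/4}$ elements contain a fraction at most $n2^{-\varepsilon n/4}$ of $W$. The other parts have $\Phi\ge\log Q-3\varepsilon n/4-1$. Thus $\Phi(W)\ge\log Q-\varepsilon n$. ■

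We write $\|\theta\|$ for the distance from $\theta\in\mathbb R$ to $\mathbb Z$, and $e(\theta)=\exp(2\pi i\theta)$.

**Lemma 3.** *For every $\tau>0$ there is an integer $d$ such that, for every $\kappa\in(0,1)$, some $\eta\in(0,1/2)$ has the following property. Let $w$ be $L$-regular, with $L\ge n$. With probability at least $1-2^{-n}$, for every $\theta$ at distance more than $\kappa/L$ from $\frac1d\mathbb Z$, at most $\tau n/2$ indices satisfy $\|\theta w_j\|\le\eta$.*

Proof. Let $\pi_0=2^{-8/\tau}$, $q_0=\lceil24/\pi_0\rceil$ and $d=q_0!$. Fix such a $\theta$. By Dirichlet's theorem, $\theta=k/q+t$ with $q\le L$, $\gcd(k,q)=1$ and $|t|\le1/(qL)$. We bound the probability that $\|\theta w_j\|\le2\eta$.

If $q>q_0$, any $q$ consecutive integers $v$ include at most $4\eta q+3$ with $\|\theta v\|\le2\eta$. The probability is then at most $16\eta+12/q$.

If $q\le q_0$, then $|t|>\kappa/L$, and $\|\theta v\|\le2\eta$ implies $\|qtv\|\le2\eta q$. The numbers $q|t|v$, for $1\le v\le L$, lie in $[0,1]$ and are more than $q\kappa/L$ apart. The probability is then at most $8\eta/\kappa+4/L$.

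For small $\eta$ both bounds are at most $\pi_0$. So the probability that more than $\tau n/2$ indices have $\|\theta w_j\|\le2\eta$ is at most $2^n\pi_0^{\tau n/2}=2^{-3n}$. It remains to take a union bound over a maximal $\eta/L$-separated set of admissible values of $\theta$ in $[0,1]$. ■

**Proposition 3.** *For every $\varepsilon\in(0,1)$ there are an integer $d$ and $\gamma\in(0,1)$ such that the following holds with probability $1-O(2^{-n})$, if $w$ is $L$-regular and $L\ge n$.*

*Take any signs $v_j=\pm w_j$, any costs $g\in\mathbb R^n_{\ge0}$, any integer $\beta_0$ with $|\beta_0|\le L$, and any $\Gamma>0$. Let $g_0=\min\{g(D)\mid v(D)\equiv\beta_0 \pmod d\}$. Suppose that a family $W$ has $H(W)\ge\log L+\varepsilon n$, and that all $D\in W$ satisfy*

$$v(D)\equiv\beta_0\pmod d,\qquad|v(D)|\le3L,\qquad g(D)\le g_0+\Gamma.$$

*Then some set $D^*$ has $v(D^*)=\beta_0$ and $g(D^*)\le g_0+(1-\gamma)\Gamma$.*

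Proof. We may assume $\Gamma=1$. Choose $\sigma\in(0,1/8)$ with $h(4\sigma)<\varepsilon$, and let $\gamma=\sigma/4$. Choose $\zeta\in(0,1)$ with $2^n(2\zeta)^{\sigma n}\le2^{-n}$. We may then assume that at most $\sigma n$ of the $w_j$ are at most $\zeta L$. Put

$$c=\sigma\zeta,\qquad\alpha=\sigma c/8,\qquad\tau=\sigma\alpha^2c/1000.$$

Take $d$ from Lemma 3, then $\kappa=1/(40d)$, and then $\eta$. Define $\Delta>0$ by $2^{-3\Delta}=\cos(\pi\eta)^\tau$. We assume the conclusion of Lemma 3, and that of Lemma 2 with parameter $\Delta/2$ and $Q=L$. One further random event appears in Step 5.

*Step 1. Cheap indices.* Let $p$ be the mean of $W$. Since $H(p)\ge\varepsilon n$, we have $\sum_jp_j>4\sigma n$, and so $w\cdot p\ge3cnL$. As $|v\cdot p|\le3L$, the indices of each sign contribute at least $cnL$ to $w\cdot p$.

Among any $d$ integers, some non-empty subset has sum divisible by $d$. Hence $g_0$ is attained by a set $D_0$ with $|D_0|<d$. For the same reason, each $D\in W$ contains a set of fewer than $d$ indices with sum congruent to $\beta_0$. That set costs at least $g_0$, so the rest of $D$ costs at most 1. Thus

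$$\sum_j\min\{g_j,t\}\,p_j\le1+dt\qquad\forall t\ge0.\tag{2}$$

From $\{j\mid p_j\ge\alpha\}$ remove the $\lceil\alpha n\rceil$ most expensive indices, and call the remainder $F$. Let $t$ be the least removed cost. By (2), $\alpha^2nt\le1+dt$. Therefore

$$g_j\le t\le\frac{2}{\alpha^2n}\quad\forall j\in F,\qquad\sum_{j\in F}g_jp_j\le1+o(1).$$

The indices of each sign in $F$ contribute at least $cnL/2$ to $w\cdot p$. So at least $cn/4$ of each sign have $w_j\ge cL/4$.

*Step 2. Reserved indices.* Choose $R\subseteq F\setminus D_0$ consisting of $\lceil16\tau n/c\rceil$ indices of each sign, all with $w_j\ge cL/4$. Apart from at most $2d^2$ indices, divide $R$ into *packets* of $d$ indices, each with a common sign and a common residue of $v_j$ modulo $d$. The sum of a packet is a multiple of $d$ of absolute value at most $dL$.

Classify the indices of $F\setminus(D_0\cup R)$ by $v_j$ modulo $d$. Discard the classes with fewer than $d$ members, and move $d$ members of each other class to a set $E$. Let $J$ consist of the remaining indices. For every $D\subseteq J$ there is then $E'\subseteq E$ with $v(D\cup E')\equiv0\pmod d$.

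Choose $B\subseteq J$ with $|B|=\lceil\tau n\rceil$. By the choice of $\tau$,

$$g(R\cup E\cup B)\le\sigma/8.\tag{3}$$

Let $\hat g_j$ be $g_j$ rounded up to a multiple of $\sigma/(8n)$. On $J$ these numbers belong to a fixed set of bounded size. Define

$$\mathcal S=\{v(D)+v(D')\mid D\subseteq J\setminus B,\ \hat g(D)\le1-3\sigma/8,\ D'\subseteq B\}.$$

*Step 3. Many distinct sums.* The indices outside $J\setminus B$ have $\sum p_j\le3\alpha n$. Hence the two signs in $J\setminus B$ contribute at least $(c-3\alpha)nL$ each to $w\cdot p$, and their contributions differ by at most $4\alpha nL$. We can therefore multiply the $p_j$ of each sign by a factor in $[1-2\sigma,1-\sigma]$ so as to obtain $p'$, supported on $J\setminus B$, with $v\cdot p'=0$. Then $g\cdot p'\le1-3\sigma/4$. Also $\|p-p'\|_1\le3\sigma n$, so $H(p')\ge\log L$.

Sample $D$ with independent coordinates and mean $p'$. By Markov's inequality and Lemma 1, with probability at least $\sigma/5$ it is typical and has $g(D)\le1-\sigma/2$. There are at least $2^{H(p')-2n^{2/3}}$ such sets. By Lemmas 1 and 2, at most $2^{H(p')+n^{2/3}+\Delta n/2}/L$ of them have the same value of $v(D)$. (To apply Lemma 2, complement the coordinates with $v_j<0$.) So their sums form a set $\mathcal S_0\subseteq[-n^{2/3}L,n^{2/3}L]$ with $|\mathcal S_0|\ge2^{-\Delta n}L$.

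*Step 4. An almost complete progression.* Add a uniform element of $\mathcal S_0$ to $v(D')$, for an independent uniform $D'\subseteq B$. The distribution $\mu$ of the result is supported on $\mathcal S$. Write $\mu(z)=\int_0^1\hat\mu(\theta)e(-\theta z)\,d\theta$, and let $f(z)$ be the part of this integral over the points within $\kappa/L$ of $\frac1d\mathbb Z$. Lemma 3 and Parseval's identity give

$$\sum_z|\mu(z)-f(z)|^2\le\frac{2^{-3\Delta n}}{|\mathcal S_0|}\le\frac{2^{-2\Delta n}}{L}.\tag{4}$$

The support of $\mu$ has at most $2nL$ points. By (4) and the Cauchy–Schwarz inequality, $\max|f|\ge1/(4nL)$.

On each residue class $r$ modulo $d$, the function $f$ agrees with a function $f_r$ on $\mathbb R$ whose Fourier transform is supported in $[-\kappa/L,\kappa/L]$. Choose $r$ and a real point that maximize $|f_r|$. By Bernstein's inequality, $|f_r'|\le(2\pi\kappa/L)\sup|f_r|$. Hence $|f_r|\ge1/(8nL)$ within distance $3dL$ of that point. So there is an integer $z^*$ such that $|f|\ge1/(8nL)$ on

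$$\Pi=\{z^*+di\mid i\in\mathbb Z,\ |i|\le2L\}.$$

By (4), $|\Pi\setminus\mathcal S|\le2^{-\Delta n}L$, and $\Pi$ meets the support of $\mu$. In particular $|z^*|\le2\tau nL$, and some $E'\subseteq E$ has $z^*+v(E')\equiv0\pmod d$.

*Step 5. Reaching the target.* Set aside packets $G_1,\dots,G_s$, where $s$ is a large constant. The other packets of each sign have total absolute sum more than $3\tau nL$. Adding them one by one, we find a union $R'$ of them such that

$$z=\beta_0-v(D_0\cup E'\cup R')$$

satisfies $z\equiv z^*\pmod d$ and $|z-z^*|\le dL$. All numbers $z-v(G_i)$ then lie in $\Pi$.

We claim that one of them lies in $\mathcal S$, outside an event of probability at most $2^{-n}$. Fix $J$, $B$, the signs, $\hat g|_J$, the integers $z^*,z\in[-nL,nL]$, and disjoint $d$-sets $G_1,\dots,G_s$ outside $J$. There are at most $2^{Cn}n^{sd}$ choices, with $C$ independent of $s$. Condition on $(w_j)_{j\in J}$, which determines $\mathcal S$. If $|\Pi\setminus\mathcal S|\le2^{-\Delta n}L$, all $z-v(G_i)$ lie in $\Pi\setminus\mathcal S$ with probability at most $(2\cdot2^{-\Delta n})^s$. For large $s$, a union bound proves the claim simultaneously for all the data in the statement.

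So $z-v(G_i)=v(D)+v(D')$ for some $i$, with $D$ and $D'$ as in the definition of $\mathcal S$. The disjoint union $D^*=D_0\cup E'\cup R'\cup G_i\cup D\cup D'$ has $v(D^*)=\beta_0$. By (3), it costs at most $g_0+\sigma/8+1-3\sigma/8=g_0+1-\gamma$. ■

The last lemma of this section is a variant of a theorem of Lueker [13].

**Lemma 4.** *There is an absolute constant $C_0$ with the following property. Let $K,M\ge2$, $s=\lceil C_0\log K\rceil\le n$ and $S=a_1+\dots+a_s$. With probability $1-O(1/K)$, every integer $z$ with $|z-S/2|\le M$ is at distance less than $g=\lceil M/K\rceil$ from a subset sum of $a_1,\dots,a_s$.*

Proof. Let $u(x)=\max\{0,1-|x|/g\}$ on $\mathbb Z$. Its transform $\hat u$ is the Fejér kernel. It is nonnegative, has integral 1, and is at least $g/4$ for $|\theta|\le1/(2g)$. The average of $u(a(D)-z)$ over $D\subseteq\{1,\dots,s\}$ equals

$$\int_{-1/2}^{1/2}\hat u(\theta)\cos\big(2\pi\theta(S/2-z)\big)\prod_{j\le s}\cos(\pi\theta a_j)\,d\theta.$$

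The integrand is nonnegative for $|\theta|\le1/(8M)$, and the range $|\theta|\le1/(8M\sqrt s)$ contributes $\Omega(1/(K\sqrt s))$.

For $1/(8M)\le|\theta|\le1/2$ we have $|\mathbb E\,e(\theta a_j)|\le\cos(\pi/16)$. Hence $\mathbb E|\cos(\pi\theta a_j)|\le c_1$ for an absolute $c_1<1$. The integral of $\hat u\prod_j|\cos(\pi\theta a_j)|$ over this range does not depend on $z$, and its expectation is at most $c_1^s$. For large $C_0$, Markov's inequality completes the proof. ■

## 4 Construction of small formulations by using a modular relaxation

In this section we first treat an equation $w\cdot y=\beta$. Following Gomory [7], we relax it to a congruence; our modulus is close to $\sqrt L$. For each objective, the cheap solutions of the relaxation can be distributed among the states of its dynamic program so that each state receives few of them. The false solutions are then removed by universal hashing [4]. Removing a fixed list of vertices is studied in [1]. Here the list changes with the objective, while the formulation must not.

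**Proposition 4.** *Fix $\varepsilon\in(0,1/100]$, and let $w$ be $L$-regular with $L\ge n$. With probability $1-O(2^{-n})$, every non-empty set $Y=\{y\in\{0,1\}^n\mid w\cdot y=\beta\}$ satisfies*

$$\operatorname{xc}(\operatorname{conv}Y)\le2^{30\sqrt\varepsilon\,n}L^{1/2}.$$

Proof. Take $d$ and $\gamma$ from Proposition 3, and let $Q=d\lceil\sqrt L\rceil$ and $T=\lceil2^{2\varepsilon n}\rceil$. We assume the conclusion of Proposition 3, and that of Lemma 2 for the moduli $Q$ and $L$.

*Step 1. The formulation.* Let $\hat w_j=\lfloor nw_j/L\rfloor$ and

$$\hat Y=\{y\in\{0,1\}^n\mid w\cdot y\equiv\beta\pmod Q,\ |\hat w\cdot y-n\beta/L|\le n\}.$$

Then $Y\subseteq\hat Y$, and $|w\cdot y-\beta|\le2L$ on $\hat Y$. For $0\le i\le n$, the vector $y$ *visits* the node

$$\nu_i(y)=\Big(i,\ \sum_{j\le i}w_jy_j\bmod Q,\ \sum_{j\le i}\hat w_jy_j\Big).$$

The elements of $\hat Y$ are thus the paths of a layered graph with at most $Q(n^2+1)$ nodes per layer.

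Let $k=\lceil\varepsilon^{-1/2}\rceil$, $m=\lceil n/k\rceil$ and $\ell=\lceil5\varepsilon n\rceil\le m$. Cut $y$ into $k$ consecutive *blocks* $y^{(1)},\dots,y^{(k)}$ of length at most $m$, regarded as elements of the field $\mathbb F_{2^m}$. For $\omega\in\mathbb F_{2^m}$, let $\phi^r_\omega(y)$ be the first $\ell$ bits of $\omega y^{(r)}$, and let $\phi_\omega=(\phi_\omega^1,\dots,\phi_\omega^k)$. These maps are $\mathbb F_2$-linear. If $y^{(r)}\ne f^{(r)}$, then $\phi^r_\omega(y)=\phi^r_\omega(f)$ for a fraction exactly $2^{-\ell}$ of all $\omega$.

Given $\omega_0,\omega_1,\omega_2$, an index $0\le i<n$, a block $r$ and a modulus $q\le n^2$, the corresponding *view* of $y\in Y$ consists of:

- $\phi_{\omega_0}(y)$, $\phi_{\omega_1}(y)$, $\phi_{\omega_2}(y)$ and $\phi_{\omega_2}(y_1,\dots,y_i,0,\dots,0)$;
- the node $\nu_i(y)$ and the bit $y_{i+1}$;
- the block $y^{(r)}$, and the $w$-weights of all $k$ blocks modulo $q$.

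Let $\mathcal K$ be the cone of functions on $Y$ generated by the indicators of the level sets of all views. It has at most

$$n^{O(k)}Q\,2^{4m+4k\ell}\le2^{30\sqrt\varepsilon n}L^{1/2}$$

generators, and it contains every nonnegative function of a single view. Write $\psi\succeq\psi'$ if $\psi-\psi'\in\mathcal K$. By claim (1) of Proposition 1, it suffices to show that $c\cdot y-\min_{y'\in Y}c\cdot y'\succeq0$ for every $c\in\mathbb R^n$.

*Step 2. Reduced costs.* Minimize $c$ over $\{x\in[0,1]^n\mid w\cdot x=\beta\}$. An optimal vertex has at most one fractional coordinate; round it down to obtain $x\in\{0,1\}^n$. Then $\beta_0=\beta-w\cdot x$ satisfies $|\beta_0|\le L$. By linear programming duality, $c\cdot y$ agrees on $Y$, up to a constant, with

$$g(y)=\sum_jg_j\,\mathbf 1[y_j\ne x_j],\qquad g_j\ge0.$$

Identify $y$ with $D=\{j\mid y_j\ne x_j\}$, and let $v_j=(1-2x_j)w_j$. Then $v(D)-\beta_0=w\cdot y-\beta$, as in Proposition 3. Let $g_0$ be defined as there, and put $\bar g=g-g_0$.

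For $y\in\hat Y$, let $\pi_i(y)$ be the least cost of the coordinates $i+1,\dots,n$ over all completions of $y_1,\dots,y_i$ with total weight congruent to $\beta$ modulo $d$. Then

$$\bar g(y)=\sum_{i=1}^n\big(g_i\mathbf 1[y_i\ne x_i]+\pi_i(y)-\pi_{i-1}(y)\big).\tag{5}$$

Each term is nonnegative, and depends only on $y_i$ and on $\sum_{j<i}w_jy_j$ modulo $d$. If $\min_Y\bar g=0$, this gives the result. Otherwise, scale so that $\min_Y\bar g=1$. We must prove that $\bar g\succeq1$.

*Step 3. Distribution of the cheap vectors.* Call $f\in\hat Y$ *cheap* if $\bar g(f)\le1+\gamma$. Every non-empty family $W$ of cheap vectors satisfies

$$H(W)<\log L+\varepsilon n,\tag{6}$$

since otherwise Proposition 3 gives a point of $Y$ with $\bar g\le1-\gamma^2$. By Lemma 2 with modulus $L$, fewer than $T$ cheap vectors lie in $Y$.

At each node, order by cost the prefixes that reach it, and call the first $T$ of them *early*. Do the same with the suffixes that leave it. Suppose that, at some node of a cheap vector, neither its prefix nor its suffix is early. Then all $T^2$ concatenations of an early prefix and an early suffix are cheap. Applying Lemma 2 with modulus $Q$ to each side, their family has

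$$H\ge2(\log T+\log Q-\varepsilon n)\ge\log L+2\varepsilon n,$$

contrary to (6).

Assign each cheap $f$ to the last node $\nu(f)$ at which its prefix is early. At the next node, if there is one, its suffix is early. Hence each node receives at most $2T^2$ cheap vectors.

*Step 4. Sets without cheap vectors.* Let $V\subseteq Y$ be a level set of $(\phi_{\omega_0},\phi_{\omega_1})$ that contains no cheap vector. We claim that

$$\mathbf 1_V\,(\bar g-1)\succeq\tfrac\gamma2\,\mathbf 1_V.\tag{7}$$

Let $\chi_f(y)$ indicate that $y$ visits $\nu(f)$, and define the penalty

$$\Psi_\omega(y)=\sum_{f\text{ cheap}}\chi_f(y)\,\mathbf 1[\phi_\omega(y)=\phi_\omega(f)].$$

A cheap vector penalizes itself. So $\bar g+2\Psi_\omega\ge1+\gamma$ on all of $\hat Y$.

Fix the value of $\phi_\omega(y)$, and add $\phi_\omega(y_1,\dots,y_i,0,\dots,0)$ to the $i$th node. The paths of the enlarged graph that end with this value are exactly the vectors of $\hat Y$ having it. On them, $\bar g+2\Psi_\omega$ is a sum of arc lengths. Shortest path potentials express $\bar g+2\Psi_\omega-1-\gamma$ as a sum of nonnegative arc lengths. Each of these, multiplied by $\mathbf 1_V$, is a function of one view. Therefore

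$$\mathbf 1_V\,(\bar g+2\Psi_\omega-1-\gamma)\succeq0.\tag{8}$$

Now fix a cheap $f$. We partition $V$ into parts $V'$, for each of which there is a block $r$ where all members of $V'$ differ from $f$.

- If $f\in Y$, then $\phi_{\omega_0}$ or $\phi_{\omega_1}$ distinguishes $f$ from $V$ in some block, and one part suffices.
- If $f\notin Y$, choose a prime $q\le n^2$ that does not divide $w\cdot f-\beta$. This is possible because $0<|w\cdot f-\beta|\le2^{n+1}$. Partition $V$ according to the block weights modulo $q$.

In both cases,

$$\mathbf 1_{V'}\chi_f\,\mathbf 1[\phi_\omega(y)=\phi_\omega(f)]\preceq\mathbf 1_{V'}\chi_f\,\mathbf 1[\phi^r_\omega(y)=\phi^r_\omega(f)],$$

since the difference is a nonnegative function of one view. The average of the right-hand side over $\omega$ is exactly $2^{-\ell}\mathbf 1_{V'}\chi_f$. Summing over $V'$ and $f$, and using Step 3 in each layer, we obtain

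$$\mathbf 1_V\,\mathbb E_\omega\Psi_\omega\preceq2^{-\ell}\cdot2T^2(n+1)\,\mathbf 1_V\preceq\tfrac\gamma4\mathbf 1_V.$$

Together with the average of (8), this proves (7).

*Step 5. The cheap vectors of $Y$.* Since $T^22^{-\ell}<1$, we can fix $\omega_0$ so that $\phi_{\omega_0}$ is injective on them. It suffices to prove $\mathbf 1_U(\bar g-1)\succeq0$ for every level set $U\subseteq Y$ of $\phi_{\omega_0}$. If $U$ contains no cheap vector, this follows from (7). Otherwise it contains exactly one, say $y^*$. Put

$$Z_\omega=\mathbf 1_U\,\mathbf 1[\phi_\omega(y)=\phi_\omega(y^*)],\qquad Z=\mathbb E_\omega Z_\omega,\qquad Z'=\mathbf 1_U-Z,$$

and let $\delta_r(y)$ indicate that $y$ and $y^*$ differ in block $r$. By (7),

$$Z'(\bar g-1)\succeq\tfrac\gamma2Z'.\tag{9}$$

Next we show that

$$Z\Big(\bar g-1+2\sum_r\delta_r\Big)\succeq0.\tag{10}$$

Let $\bar g_r$ be the sum of the terms of (5) in block $r$. Split the support of $Z_\omega$ according to the block weights modulo $d$.

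- On a part where these weights agree with those of $y^*$, each function $\bar g_r(y)-\bar g_r(y^*)+2\delta_r(y)$ is nonnegative and depends only on block $r$. Adding these functions and the constant $\bar g(y^*)-1\ge0$ gives the bracket in (10).
- On any other part, some $\delta_r$ is identically 1. Then $2\delta_r-1$, and all other terms of the bracket, are nonnegative functions of single views.

Averaging over $\omega$ proves (10).

As in Step 4, $Z\delta_r\preceq2^{-\ell}\mathbf 1_U\delta_r=2^{-\ell}(Z+Z')\delta_r$. Rearranging,

$$Z\delta_r\preceq2^{1-\ell}Z'\delta_r\preceq2^{1-\ell}Z'.$$

Adding (9) and (10), we conclude that

$$\mathbf 1_U(\bar g-1)\succeq\big(\tfrac\gamma2-4k2^{-\ell}\big)Z'\succeq0.\qquad■$$

We now return to constraint (1). Let

$$H_b=\max\{H(p)\mid p\in[0,1]^n,\ |a\cdot p-b|\le M\}\le n.$$

**Theorem 1.** *For every fixed $\varepsilon>0$, with high probability all $b\in\{0,\dots,A\}$ satisfy*

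$$\operatorname{xc}(P_b)\le2^{\varepsilon n}\min\{M^{1/2},2^{H_b/3}\}\le2^{\varepsilon n}\min\{M^{1/2},2^{n/3}\}.$$

Proof. It suffices to obtain the factor $2^{O(\sqrt\varepsilon)n}$ for every $\varepsilon\le1/100$. By claim (3) of Proposition 1, we may assume $M>2^{2\varepsilon n}$.

For a power of two $u$, let $w^u_j=\lceil a_j/u\rceil$ and $L_u=\lceil M/u\rceil$. At most $n+1$ values of $u$ satisfy $2^{\varepsilon n}\le L_u\le2^n$, and for each of them $w^u$ is $L_u$-regular. We assume, for all of them, the conclusions of Proposition 4 and of Lemma 2 with $Q=L_u$. Let $u_1$ be the largest of these values.

Given $b$, let $\Lambda=\max\{2^{2H_b/3},2^{2\varepsilon n}\}$, and let $u_0$ be the least $u$ with $L_u\le\Lambda$. Either $u_0=1$ or $L_{u_0}\ge\Lambda/2$, so $u_0$ is one of the above values. Note that

$$a\cdot x\le u\,w^u\cdot x<a\cdot x+nu\qquad\forall x\in\{0,1\}^n.$$

We classify the solutions of (1) by their slack $s=b-a\cdot x$.

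(1) If $s\ge nu_1$, then $w^{u_1}\cdot x\le b/u_1$. This constraint implies (1), and its convex hull has a formulation of size $O(n^22^{\varepsilon n})$.

(2) If $nu\le s<2nu$ with $u_0\le u<u_1$, then $w^u\cdot x=\beta$ for one of at most $2n$ integers $\beta\le b/u$. Each of these equations implies (1). Proposition 4 applies to it, with $L_u\le\min\{M,\Lambda\}$.

(3) If $s<nu_0$ and $u_0=1$, Proposition 4 applies to the $n$ possible equations $a\cdot x=b-s$, and $M\le\Lambda$.

(4) If $s<nu_0$ and $u_0>1$, then $M>\Lambda$, and $w^{u_0}\cdot x$ takes at most $2n$ values. The solutions in this class with a given value form a set $W$ with $H(W)\le H_b$, because $nu_0\le M$. By Lemma 2,

$$|W|\le2^{\varepsilon n}\max\{1,2^{H_b}/L_{u_0}\}\le2\cdot2^{\varepsilon n}2^{H_b/3},$$

and $\operatorname{xc}(\operatorname{conv}W)\le|W|$.

So $P_b$ is the convex hull of $O(n^2)$ polytopes, each with a formulation of the required size. Claim (2) of Proposition 1 completes the proof. ■

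**Example 1.** *Let $M=\lfloor2^{n/2}\rfloor$. Both classical bounds are $2^{n/2}$ up to polynomial factors, whereas Theorem 1 gives $2^{n/4+o(n)}$.*

**Theorem 2.** *For all fixed $\varepsilon,\rho>0$, with high probability all integers $b\in[\rho A,(1-\rho)A]$ satisfy*

$$\operatorname{xc}(P_b)\le2^{\varepsilon n}N_b^{1/3}.$$

Proof. With high probability $A\ge nM/3$. If $M\le2^{\varepsilon n/2}$, claim (3) of Proposition 1 suffices. Otherwise, by Theorem 1, it is enough to show that $N_b\ge2^{H_b-o(n)}$.

Assume the conclusion of Lemma 4 with $K=n^4$, and use its notation $s$, $S$, $g$. With probability $1-O(n^{-2})$, all coefficients and the distances between them are at least $2g$.

By Lemma 1, at least $2^{H_b-o(n)}$ vectors $y$ satisfy $|a\cdot y-b|\le2n^{2/3}M$. Such a vector has $\Omega(n)$ ones and $\Omega(n)$ zeros at indices $j>s$ with $a_j\ge\rho M/8$. By changing $O(n^{2/3})$ of them, we bring $\sum_{j>s}a_jy_j$ within $M$ of $b+g-S/2$. Lemma 4 then lets us reset the first $s$ coordinates so that the total weight lies in $(b,b+2g)$.

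Only $o(n)$ coordinates have changed, so each resulting set arises from at most $2^{o(n)}$ vectors. Proposition 2 gives the bound on $N_b$. ■

## 5 A matching lower bound

In this section we prove that the exponent $1/2$ cannot be lowered. We test a factorization against the low-degree part of a planted distribution. This form of test is due to Pelleriti and Pokutta [17], and low-degree approximations of semidefinite factors are used in [11, 12, 16, 17]. The additional ingredient needed here is Lemma 5, whose rate of decay is precise enough to give the exact exponent. The notation of Section 4 is no longer in force.

Let $[m]=\{1,\dots,m\}$. Let $X=(X_1,\dots,X_k)$ consist of $k$ lists, each with $R$ independent uniform entries from $[m]$. To *plant* $y\in[m]^k$ is to replace, for each $i$, a uniformly chosen entry of $X_i$ by $y_i$. For a function $F(X)$, let $\bar F(y)$ be its expectation after planting $y$. Planting a uniform $y$ leaves $X$ uniform.

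For a function $G$ on $[m]^k$ with the uniform measure, let $E_JG$ be its conditional expectation given the coordinates in $J$. The functions

$$G_S=\sum_{J\subseteq S}(-1)^{|S\setminus J|}E_JG$$

are orthogonal and have sum $G$. The *degree* of $G$ is the largest $|S|$ with $G_S\ne0$. Finally, $\|\cdot\|_p$ denotes the Schatten norm of a matrix.

**Lemma 5.** *Let $1<p\le2$ and $\lambda=((p-1)R)^{1/p}$. Let $F(X)$ be positive semidefinite of order $r$, with $\|F(X)\|_p\le1$ for all $X$. Then there is a matrix-valued function $G$ with $\bar F=G^{T}G$ and*

$$\sum_S\lambda^{|S|}\,\mathbb E\|G_S\|_2^2\le2^k(rm^k)^{1-1/p}.$$

Proof. Let $\Pi_0$ be the orthogonal projection of $\mathbb R^m$ onto the constant vectors. Put $\Pi_1=I-\Pi_0$ and $D=\Pi_0+\sqrt\lambda\,\Pi_1$; identity factors on $\mathbb R^r$ are omitted. We shall construct a positive semidefinite block matrix $\Sigma=(\Sigma_{y,y'})$ with

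$$\Sigma_{y,y}=m^{-k}\bar F(y),\qquad\|D^{\otimes k}\Sigma D^{\otimes k}\|_p\le2^k.\tag{11}$$

Write $\Sigma_{y,y'}=m^{-k}G(y)^TG(y')$. The sum in the statement is the trace of $D^{\otimes k}\Sigma D^{\otimes k}$, so the lemma follows from (11) and Hölder's inequality.

Let $k=1$, and let $F_i$ be the conditional expectation of $F$ given the first $i$ entries of the list. Choose $i\in[R]$ and $x\in[m]^{i-1}$ uniformly. Put

$$C_y=F_i(x,y),\qquad C=\mathbb E_yC_y=F_{i-1}(x),\qquad W=m^{-1/2}\big(C_1^{1/2},\dots,C_m^{1/2}\big).$$

Then $\Sigma=\mathbb E_{i,x}W^TW$ has the required diagonal blocks. Moreover,

$$\|DW^TWD\|_p=\|WD^2W^T\|_p\le\|W\Pi_0W^T\|_p+\lambda\|W\Pi_1W^T\|_p.$$

The first term is at most $\|WW^T\|_p=\|C\|_p\le1$. The second does not change if the same matrix is subtracted from all blocks of $W$. Hence

$$\|W\Pi_1W^T\|_p\le\mathbb E_y\|C_y^{1/2}-C^{1/2}\|_{2p}^2\le\mathbb E_y\|C_y^{p/2}-C^{p/2}\|_2^{2/p}.$$

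The last step uses the Birman–Koplienko–Solomyak inequality $\|U^\theta-V^\theta\|\le\|\,|U-V|^\theta\|$ with $\theta=1/p$. It holds for positive semidefinite $U,V$, for $0<\theta\le1$ and for every unitarily invariant norm, see [3, Theorem X.1.3].

For real $u,v\ge0$, the weighted arithmetic-geometric mean inequality gives

$$(p-1)(u^{p/2}-v^{p/2})^2\le u^p-v^p-pv^{p-1}(u-v).$$

Apply this to all pairs of eigenvalues of $C_y$ and $C$, and sum with the squared inner products of the eigenvectors as weights. After averaging over $y$ the linear term vanishes, and

$$(p-1)\,\mathbb E_y\|C_y^{p/2}-C^{p/2}\|_2^2\le\mathbb E_y\operatorname{tr}C_y^p-\operatorname{tr}C^p.$$

The average of the right-hand side over $i$ and $x$ telescopes, and is at most $\mathbb E\operatorname{tr}F^p/R\le1/R$. By Jensen's inequality, $\mathbb E_{i,x}\|W\Pi_1W^T\|_p\le1/\lambda$. This proves (11) for $k=1$.

For $k>1$, induction gives a matrix $\Sigma'(X_k)$ for each value of the last list. Apply the case $k=1$ to $2^{1-k}D^{\otimes(k-1)}\Sigma'(X_k)D^{\otimes(k-1)}$. Undoing this scaling and this conjugation gives (11). ■

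**Theorem 3.** *For all $\varepsilon,\rho>0$ there is $\delta>0$ with the following property. If $n\le M\le2^{\delta n}$, then with high probability all integers $b\in[\rho A,(1-\rho)A]$ satisfy*

$$\operatorname{sxc}(P_b)\ge M^{1/2-\varepsilon}.$$

Proof. Fix a small $\gamma>0$, and let $p=1+\gamma^2$. Choose a constant $R$ such that $R^\gamma\ge20$ and the number $\lambda$ of Lemma 5 is at least $R^{1-\gamma}$. Let $m=R^{\lceil8/\gamma\rceil}$ and $L=\lfloor\gamma M\rfloor$. Let $k$ be the largest integer with

$$(16R^{1+2\gamma})^k\le L,$$

and put $t=\lfloor(1-\gamma)k/2\rfloor$. Then $k\to\infty$ and $M\le R^{(1+4\gamma)k}$.

*Step 1. A face of $P_b$.* Assume that $A\ge nM/3$, and assume the conclusion of Lemma 4 with $K=M$, so that $g=1$. For small $\delta$, with high probability at least $km$ indices $j>s$ have $a_j>M-L$. Call the first $km$ of them *free*, and arrange them in $k$ groups of $m$. Given these indices, their coefficients are independent and uniform on $L$ consecutive integers.

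For small $\delta$ we also have $(s+km)M\le\rho A$. Take any integer $\beta\in[0,kM]$ and any $b$ in the stated range. Adding non-free indices $j>s$ one by one, we come within $M$ of $b-\beta-S/2$. By Lemma 4, some set of non-free indices has weight exactly $b-\beta$. Hence the convex hull of the sets of free indices of weight $\beta$ is affinely isomorphic to a face of $P_b$. It remains to find one suitable $\beta$.

*Step 2. Choice of $\beta$.* A vector $y\in[m]^k$ selects one index from each group; let $a(y)$ be its weight. Let $\varphi_i(\xi)$ be the average of $e(\xi a_j/L)$ over group $i$. For $0<\xi<L$ we have $\mathbb E|\varphi_i(\xi)|^2=1/m$. Therefore

$$\mathbb E\sum_{|J|\le2t}\ \sum_{0<\xi<L}\ \prod_{i\notin J}|\varphi_i(\xi)|\le2^kLm^{-\gamma k/2}=o(1).$$

Assume that this double sum is at most 1. By Fourier inversion modulo $L$, if $|J|\le2t$ then any choice of $y_J$ has at most $2m^{k-|J|}/L$ completions of any prescribed weight.

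Let $Y_\beta=\{y\mid a(y)=\beta\}$. At most $kL$ of these sets are non-empty, and each has at most $2m^k/L$ elements. So at least $L/4$ of them have $|Y_\beta|\ge m^k/(2kL)$.

The lists $X$ name at most $kR$ free indices. Call $X$ *bad* for $\beta$ if some subset of these indices has weight $\beta$. A set of free indices of weight at most $kM$ has at most $(1+2\gamma)k$ elements. Hence each $X$ is bad for at most

$$\sum_{i\le(1+2\gamma)k}\binom{kR}{i}\le3^kR^{(1+2\gamma)k}$$

values $\beta\le kM$. We can therefore fix $\beta$ with

$$|Y_\beta|\ge\frac{m^k}{2kL},\qquad\Pr[X\text{ is bad}]\le4\,(3/16)^k.\tag{12}$$

*Step 3. The factorization.* If $X$ is not bad, every vertex of our face uses a free index not named in $X$. This is a valid linear inequality, whose slack at $y\in Y_\beta$ is

$$f_X(y)=|\{i\mid y_i\notin X_i\}|-1.$$

We use this formula to define $f_X(y)$ for bad $X$ as well. By claim (4) of Proposition 1, there are positive semidefinite matrices of order $r\le\operatorname{sxc}(P_b)+1$ with $f_X(y)=\operatorname{tr}(F(X)B_y)$ whenever $X$ is not bad. Put $F(X)=0$ for bad $X$.

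After restricting to a subspace and conjugating, we may assume that the average of $B_y$ over $Y_\beta$ is the identity. Then $\operatorname{tr}F(X)\le k$. The set $Y=\{y\in Y_\beta\mid\operatorname{tr}B_y\le2r\}$ contains at least half of $Y_\beta$. By Step 2, a uniform $y\in Y$ satisfies

$$\Pr[y_J=z]\le8k\,m^{-|J|}\qquad\text{for all }|J|\le2t\text{ and all }z.\tag{13}$$

Let $\mathcal P$ be the orthogonal projection onto the functions of degree at most $2t$. It is a signed sum of at most $3^k$ operators $E_J$ with $|J|\le2t$. We estimate in two ways

$$\Theta=\mathbb E_{y\in Y}\operatorname{tr}\big((\mathcal P\bar F)(y)\,B_y\big).$$

*Step 4. Upper estimate.* Fix $y\in Y$. The expectation of $f_X(y)$ after planting $y'$ has degree at most one in $y'$, so $\mathcal P$ preserves it. Its value at $y'=y$ is $-1$. It differs from $\operatorname{tr}(\bar F(y')B_y)$ only by the contribution of the bad lists.

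Apply one operator $E_J$ to this contribution, evaluate at $y'=y$, and average over $y\in Y$. By (13) and $|f_X|\le k$, the result is at most $8k^2\Pr[X\text{ is bad}]$ in absolute value. By (12),

$$\Theta\le-1+32k^2(9/16)^k\le-\tfrac12.$$

*Step 5. Lower estimate.* Apply Lemma 5 to $F/k$ and rescale, so that $\bar F=G^TG$. Write $G=G'+G''$, where $G'$ is the part of degree at most $t$. Then

$$\mathbb E\|G''\|_2^2\le k\,2^k(rm^k)^{\gamma^2}\lambda^{-t}.$$

The function $G'^TG'$ is positive semidefinite and has degree at most $2t$. So its contribution to $\Theta$ is nonnegative.

For $|J|\le2t$, define a seminorm by $\|U\|_J^2=\mathbb E_{y\in Y}\operatorname{tr}\big(E_J(U^TU)(y)\,B_y\big)$. We have $\|G\|_J^2\le k$, since $\operatorname{tr}(F(X)B_y)\le k$. By (13) and the definition of $Y$,

$$\|G''\|_J^2\le\xi^2,\qquad\text{where }\xi^2=16kr\,\mathbb E\|G''\|_2^2.$$

Thus $\big|\|G\|_J^2-\|G'\|_J^2\big|\le2\sqrt k\,\xi+\xi^2$, and

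$$\Theta\ge-3^k\big(2\sqrt k\,\xi+\xi^2\big).$$

Comparing the two estimates gives $\xi^2\ge9^{-k}/(36k)$. Since $m^{\gamma^2}\le R^{9\gamma}$, for large $k$ we obtain

$$r^{1+\gamma^2}\ge20^{-k}R^{-9\gamma k}\lambda^t\ge R^{(1/2-12\gamma)k}.$$

As $M\le R^{(1+4\gamma)k}$, the theorem follows for small enough $\gamma$. ■

**Corollary 1.** *For all $\varepsilon,\rho>0$ there is $\delta>0$ such that, if $\alpha\in(0,\delta]$ is fixed and $M=\lfloor2^{\alpha n}\rfloor$, then with high probability all integers $b\in[\rho A,(1-\rho)A]$ satisfy*

$$M^{1/2-\varepsilon}\le\operatorname{sxc}(P_b)\le\operatorname{xc}(P_b)\le M^{1/2+\varepsilon}.$$

Proof. Combine Theorem 3 with Theorem 1, the latter with parameter $\alpha\varepsilon/2$. ■

## 6 Conclusions

A random knapsack constraint can, with high probability, be tightened completely with about the square root of the number of inequalities used by dynamic programming, up to a factor $2^{o(n)}$. For right-hand sides away from the extremes, the cube root of the number of maximal covers also suffices, up to the same factor. For these right-hand sides the exponent $1/2$ is optimal in the sense of Corollary 1, and semidefinite constraints do not improve it.

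Three questions remain open. We do not know whether the exponent $1/3$ is optimal for very large coefficients. We have not shown that the factor $2^{\varepsilon n}$ can be replaced by a polynomial, which would be needed to gain anything for small coefficients such as those in the experiments of [15]. Finally, we do not know whether formulations of these sizes can be constructed in comparable time.
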